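# The Price of Never Falling Behind the Teacher in Online Preference-Based Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Online preference-based knowledge distillation (Jia, 2025) compares a student with its teacher in every round and updates the student by a min–max rule. If the student can match the teacher's mean features and the confidence sets are valid, no iterate is worse than the teacher. We determine what this property costs any algorithm, assuming Bradley–Terry labels, a known teacher and a convex student class.

For unit-norm linear rewards in dimension $d\ge2$, the optimal worst-case regret is $\tilde\Theta(\sqrt{dCT})$, where $C\ge16d$ bounds a concentrability coefficient and $T\ge dC$. Regret is linear when the coefficient is infinite, so the $\tilde O(d\sqrt T)$ bound stated for the min–max rule cannot hold in general.

Our main result concerns bounded tabular rewards with $S$ equally likely prompts and $A$ responses. For every teacher of full support and all long enough horizons, we determine the optimal regret up to logarithmic factors. If all teacher probabilities are at least $1/C$, the worst case is $\tilde\Theta\big(\sqrt{(SA+C\sqrt{S\min\{S,A\}})\,T}\big)$. The learner pays only to *detect* that rewards vary. It then finances exploration by reinvesting its advantage over the teacher.

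## 1 Introduction

Jia [1] treats distillation as a game between a student and a reward model. The student minimizes its largest performance gap to the teacher over a confidence set of rewards. In the online version of this preference-based knowledge distillation (PbKD), each round adds a comparison between the teacher and the current student. Theorem 2 of [1] states a regret of $\tilde O(d\sqrt T)$ for linear rewards.

The rule has a useful property. When some student matches the teacher, every iterate is at least as good as the teacher with high probability. We call a learner with this property *safe* and ask how small its regret can be. Existing minimax theory for per-round constraints assumes a positive tolerance, which pays for exploration. Here the tolerance is zero.

For linear rewards, the answer depends on how much a student can explore while matching the teacher's mean features (Theorem 1). In the worst case, no safe learner improves on matching the teacher until the whole reward has been estimated. The regret bound of [1] therefore cannot be recovered by any modification that keeps the rule safe.

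For tabular rewards, one can do much better. Suppose that each of $S$ prompts has two responses, that the teacher gives one of them probability $1/C$, and that the best policy gains $G$ over the teacher. Estimating every reward from the teacher's samples takes about $SC/G^2$ rounds. A safe learner needs only about $(S+C\sqrt S)/G^2$, and this is optimal. Theorem 2 gives the corresponding rate for every teacher.

The same method applies when a tolerance $\xi>0$ is allowed. It gives regret $\tilde O(\sqrt{SAT}+A/\xi)$, so the cost of the constraint depends only logarithmically on the number of prompts (Theorem 3).

## 2 Related Work

**Pessimism relative to a reference.** The objective of [1] is a form of relative pessimism [2, 3], which is known to protect the reference policy. Thomas et al. [4] and Jagerman et al. [5] deploy a policy only after certifying it against a baseline. Zhu and Kveton [6] design logging policies under a baseline constraint. These works do not determine minimax regret.

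**Conservative exploration.** Cumulative baseline constraints are studied in [7, 8], and Deb et al. [9] study baseline constraints with comparison feedback. The closest setting to ours is that of per-round constraints [10–13]. Those results need a known policy that satisfies the constraint with a positive margin, and their margin-dependent terms grow polynomially with the size of the problem. We borrow their device of mixing a safe policy with an exploratory one.

Müller et al. [14] and Hu et al. [15] control expected cumulative loss against a baseline of full support. Increasing exploration as an advantage accumulates goes back to the phased aggression of Even-Dar et al. [16]. A cumulative guarantee allows individual rounds to be worse than the baseline, which our definition excludes.

**Detection before estimation.** Detecting a signal can be much cheaper than estimating it [17]. Kong et al. [18] use this to estimate the optimal value of a contextual bandit from few samples. Our quadratic test and mixture lower bound are standard tools from that literature. To our knowledge, it is new that detection suffices for safe learning and determines its regret.

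## 3 Problem Formulation

Prompts $x$ and responses (trajectories) $a$ range over finite sets. The learner knows the prompt distribution $d_0$, the teacher $\pi_E$ and a closed convex student class $\Pi$. Write $J(\pi,r)=\mathbb E_{x\sim d_0,a\sim\pi}\,r(x,a)$.

**Preference feedback.** In round $t\le T$ the learner deploys $\pi^t\in\Pi$. It observes $x_t\sim d_0$, independent responses $a_t\sim\pi^t(\cdot|x_t)$ and $b_t\sim\pi_E(\cdot|x_t)$, and a label $y_t\in\{\pm1\}$ with
$$\mathbb P(y_t=1)=\sigma(\Delta_t),\qquad \Delta_t=r^*(x_t,a_t)-r^*(x_t,b_t).$$
Here $\sigma$ is the sigmoid, so the mean label is $\tanh(\Delta_t/2)$. This is the model used in the proofs of [1]. The pseudocode there always declares the teacher the winner, which would make the iterates independent of $r^*$.

The *surplus* of a policy is $U(\pi)=J(\pi,r^*)-J(\pi_E,r^*)$. Put $G=\max_{\pi\in\Pi}U(\pi)$. The regret is $\sum_t(G-U(\pi^t))$.

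**Definition 1 (Safety).** Fix $\delta\in(0,1/20]$. A learner is *$\xi$-safe* if, for every admissible $r^*$, with probability at least $1-\delta$ we have $U(\pi^t)\ge-\xi$ for all $t\le T$. It is *safe* if $\xi=0$. Let $\mathfrak R_T(\xi)$ be the minimax expected regret of $\xi$-safe learners, and let $\mathfrak R_T=\mathfrak R_T(0)$.

We use two models.

**Assumption 1 (Linear Rewards).** $r^*=\theta^\top\phi$, where $\phi$ is known, $\theta\in\mathbb R^d$, $\|\phi\|_2\le1$ and $\|\theta\|_2\le1$. With $v_\pi=\mathbb E_\pi\phi-\mathbb E_{\pi_E}\phi$, the set $\Pi_0=\{\pi\in\Pi:v_\pi=0\}$ is nonempty.

**Assumption 2 (Tabular Rewards).** There are $S$ equally likely prompts and $A\ge2$ responses, $\Pi$ contains all policies, and $r^*\in[-1,1]^{S\times A}$.

The tabular model has one-hot features and $\Pi_0=\{\pi_E\}$. The notation $\tilde O$ hides powers of $\log(dT/\delta)$, with $d=SA$ in the tabular case.

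**The min–max rule.** Given confidence sets $\mathcal R_t$, online PbKD deploys
$$\pi^t\in\arg\min_{\pi\in\Pi}\max_{r\in\mathcal R_t}\ J(\pi_E,r)-J(\pi,r).\tag{1}$$

**Proposition 1 (Safety of the Min–Max Rule).** *Under either assumption, $r^*\in\mathcal R_t$ implies $U(\pi^t)\ge0$.*

Indeed, a policy in $\Pi_0$ has objective value zero, and $-U(\pi^t)$ is at most the objective value of $\pi^t$. The remaining proofs are in the Appendix.

## 4 Safe PbKD with Linear Rewards

### 4.1 Algorithm

Let $\Sigma_\pi$ be the second-moment matrix of $\phi(x,a)-\phi(x,b)$ for $x\sim d_0$, $a\sim\pi$ and $b\sim\pi_E$. Put $V_t=I+\sum_{i<t}\Sigma_{\pi^i}$. Let $\hat\theta_t$ maximize the likelihood of the first $t-1$ labels over the unit ball. Let $\beta=\tilde O(\sqrt d)$ be the radius in Lemma 3, and put $w_t=\beta\max_\pi\|v_\pi\|_{V_t^{-1}}$.

**Algorithm 1 (input $\pi_0\in\Pi_0$).**

1. Deploy $\pi_0$ until $\max_\pi\hat\theta_t^\top v_\pi\ge3w_t$.
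2. From then on, deploy a maximizer of $\hat\theta_t^\top v_\pi+\beta\|v_\pi\|_{V_t^{-1}}$.

### 4.2 Learning Guarantee

**Definition 2 (Matched Concentrability).**
$$C_E=\inf_{\pi_0\in\Pi_0}\ \sup_{\pi\in\Pi}\ \|v_\pi\|^2_{\Sigma_{\pi_0}^{-1}}.$$
The norm is infinite outside the range of $\Sigma_{\pi_0}$.

**Theorem 1 (Linear Rewards).** *Under Assumption 1:*

*(a) On every instance, $\mathfrak R_T\le\tilde O(\sqrt{d(d+C_E)T})$.*

*(b) On every instance with $C_E<\infty$, $\mathfrak R_T\ge\frac12\sqrt{C_ET}$ for all large $T$. If $C_E=\infty$, then $\mathfrak R_T$ grows linearly in $T$.*

*(c) For all $d\ge2$, $C\ge16d$ and $T\ge dC$, some instance has $C_E\le C$ and $\mathfrak R_T\ge\sqrt{(d-1)CT}/320$.*

**Remark 1 (Consequence for Online PbKD).** Take one prompt, two responses with features $0$ and $1$, and a teacher that always gives the first. Let $\Pi$ contain all policies. Then $C_E=\infty$, so rule (1) with valid confidence sets has linear regret. The one initial comparison that [1] draws from an arbitrary policy changes probabilities by only a bounded factor, and does not affect this conclusion. The last step of the regret proof in [1] replaces the iterate of (1) by a maximizer of uncertainty, which is a different policy.

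## 5 Safe PbKD with Tabular Rewards

Here the rate depends on how many rare responses the teacher has and how they are spread over prompts.

**Definition 3 (Detection Coefficient).** Call $(m,k,p)$ a *block* if $m,k\ge1$, $0<p\le1/2$, and there are $m$ prompts that each have $k$ responses of teacher probability at most $p$. Define
$$D_E=\sup_{\text{blocks}}\ \frac{m^{3/2}\sqrt{\min\{m,k\}}}{Sp}.$$

### 5.1 Algorithm

**Algorithm 2.** For guesses $g=1,\frac12,\frac14,\dots$ of $G$, do the following.

1. **Detect.** Deploy the teacher for $\tilde O((SA+D_E)/g^2)$ rounds. For each group of similarly rare responses, test whether the rewards vary.
2. **Tilt.** If they do, move a little probability from the loser to the winner of each fresh comparison. This gives a small certified surplus, even if no single response is known to be good.
3. **Reinvest.** Spend the surplus on exploring a random subset of prompts. Improving those prompts doubles the surplus, which pays for a larger subset. Repeat, and abandon the group if the surplus fails to double.
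4. **Finish.** Once the surplus reaches $\tilde\Omega(g)$, stop guessing and run successive elimination on all prompts.

Appendix C.2 specifies every step.

### 5.2 Learning Guarantee

**Theorem 2 (Optimal Regret for Every Teacher).** *Under Assumption 2, let $p_{\min}=\min_{x,a}\pi_E(a|x)>0$. Algorithm 2 is safe and has expected regret $\tilde O(\sqrt{(SA+D_E)T})$. Conversely, for an absolute constant $c>0$ and all $T\ge S/p_{\min}$,*
$$\mathfrak R_T\ge c\sqrt{(SA+D_E)T}.$$

**Remark 2 (Rate).** If $p_{\min}\ge1/C$, then $D_E\le C\sqrt{S\min\{S,A\}}$. This is tight up to a factor $\sqrt2$ when each prompt has $A-1$ responses of probability $1/C$. For two responses, the rate becomes
$$\tilde\Theta\Big(\sqrt{ST}+S^{1/4}\sqrt{CT}\Big).$$
Safety then costs only logarithmic factors as long as $C\le\sqrt S$. For $T\ge S^2/p_{\min}$, the rewards used in the lower bound also lie in the Euclidean unit ball.

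Likelihood confidence sets with a loose radius miss this rate.

**Proposition 2 (Cost of a Loose Radius).** *Under Assumption 2, suppose that each prompt has a response of teacher probability $1/C\le1/2$. Start from the teacher and run (1), where $\mathcal R_t$ contains the rewards whose log-likelihood is within $\zeta_t+\zeta$ of the maximum. Suppose that $\zeta\ge1$ and that the radii $\zeta_t$ alone cover $r^*$ in all rounds with probability $1-\delta$. For $T\ge\zeta C$, the worst-case regret is $\Omega(\sqrt{\zeta CT})$.*

The radius in [1] has order $SA\log T$. An excess $\zeta$ of order $SA$ already gives regret $\Omega(\sqrt{SACT})$.

## 6 PbKD with a Positive Tolerance

A positive tolerance can replace the first two steps of Algorithm 2. It only has to pay for the first improvements, which then pay for the rest.

**Theorem 3 (Positive Tolerance).** *Under Assumption 2, for every teacher and every $\xi>0$,*
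$$\mathfrak R_T(\xi)\le\tilde O\big(\sqrt{SAT}+A/\xi\big).$$
*For a deterministic teacher and $T\ge SA$, we also have $\mathfrak R_T(\xi)\ge\Omega(\min\{T,\sqrt{SAT}+A/\xi\})$.*

## 7 Conclusion

Never falling behind the teacher carries a cost that no algorithm can avoid. For general linear rewards, the learner may have to estimate the whole reward while matching the teacher. For tabular rewards, it only has to detect variation, because gains on some prompts can finance exploration on others.

**Limitations.** We fix the reward scale and do not optimize logarithmic factors. The tabular results assume equally likely prompts. The lower bound involving $D_E$ uses exactly zero tolerance. We do not determine the joint effect of a positive tolerance and a stochastic teacher.

## References

1. C. Jia. Online knowledge distillation with reward guidance. arXiv:2505.18952, 2025.
2. C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.
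3. W. Zhan, M. Uehara, N. Kallus, J. D. Lee, W. Sun. Provable offline preference-based reinforcement learning. ICLR, 2024.
4. P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.
5. R. Jagerman, I. Markov, M. de Rijke. Safe exploration for optimizing contextual bandits. ACM TOIS, 2020.
6. R. Zhu, B. Kveton. Safe optimal design with applications in off-policy learning. AISTATS, 2022.
7. Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.
8. A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, B. Van Roy. Conservative contextual linear bandits. NeurIPS, 2017.
9. R. Deb, M. Ghavamzadeh, A. Banerjee. Conservative dueling bandits: Preference learning under baseline constraints. arXiv:2610.36708, 2026.
10. K. Khezeli, E. Bitar. Safe linear stochastic bandits. AAAI, 2020.
11. A. Moradipari, C. Thrampoulidis, M. Alizadeh. Stage-wise conservative linear bandits. NeurIPS, 2020.
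12. A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
13. D. Li, R. Huang, C. Shen, J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. ICML, 2023.
14. A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: Regret minimization versus minimax play. ICML, 2025.
15. T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026.
16. E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.
17. Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
18. W. Kong, E. Brunskill, G. Valiant. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.
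19. T. Zhang. *Mathematical Analysis of Machine Learning Algorithms.* Cambridge, 2023.
20. T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge, 2020.

# Appendix

## A Supporting Lemmas

Let $\mathbb P_r$ be the law of the transcript, including the learner's randomness, when $r^*=r$.

**Lemma 1 (Change of Measure).** *For every learner,*
$$\mathrm{KL}(\mathbb P_r\|\mathbb P_{r'})\le\tfrac18\sum_t\mathbb E_r\big(\Delta_t(r)-\Delta_t(r')\big)^2.$$

*Proof.* The divergence between two labels is a Bregman divergence of $\log(1+e^z)$, whose second derivative is at most $1/4$. Apply the chain rule. ∎

We combine this with Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. To *confine* a learner to $\Pi'$ means to deploy a fixed policy of $\Pi'$ from the first round in which it proposes a policy outside $\Pi'$. This does not change the law of that round or of that proposal.

**Lemma 2 (Rigidity).** *Let $\mathcal E$ be the event that $\pi^t\in\Pi_0$ for all $t\le T$. Every safe learner has $\mathbb P_0(\mathcal E)\ge1-2\delta\ge0.9$.*

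*Proof.* For a unit vector $u$, let $F_u$ be the event that $u^\top v_{\pi^t}\ge0$ for all $t$. Under $\theta=\varepsilon u$ it has probability at least $1-\delta$. Letting $\varepsilon\downarrow0$ in Lemma 1 gives $\mathbb P_0(F_u)\ge1-\delta$.

Apply this to $u$ and $-u$. With $\mathbb P_0$-probability at least $1-2\delta$, every $v_{\pi^t}$ is orthogonal to $u$. Now average over uniform $u$. A nonzero vector is orthogonal to $u$ with probability zero. ∎

**Lemma 3 (Confidence Radius).** *Under Assumption 1, some $\beta^2=O(d\log(3T)+\log(T/\delta))$ satisfies $\|\hat\theta_t-\theta\|_{V_t}\le\beta$ for all $t\le T$, with probability at least $1-\delta/T$.*

*Proof.* This is the standard likelihood argument [19]. Two labels with logits $z,z'\in[-2,2]$ have Hellinger affinity at most $1-(z-z')^2/200$. Let $\Lambda_t(\theta')$ be the log-likelihood ratio of $\theta'$ to $\theta$ before round $t$. Then
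$$\exp\Big(\tfrac12\Lambda_t(\theta')+\tfrac1{200}\textstyle\sum_{i<t}\|\theta'-\theta\|^2_{\Sigma_{\pi^i}}\Big)$$
is a supermartingale. Apply Ville's inequality on a $1/T$-net of the unit ball with at most $(3T)^d$ points. The exponent is $O(T)$-Lipschitz in $\theta'$, and $\Lambda_t(\hat\theta_t)\ge0$. ∎

## B Proofs for Linear Rewards

**Proof of Theorem 1(a).** Choose $\pi_0$ attaining the infimum in Definition 2 to within $1$, and work on the event of Lemma 3.

In the first phase the surplus is zero. For $t\ge2$ in this phase,
$$G\le4w_t\le4\beta\sqrt{(C_E+1)/(t-1)}.$$
The phase therefore has regret $O(\beta\sqrt{(C_E+1)T})$.

At the switching round $t_0$ we have $G\ge2w_{t_0}$. From then on, optimism gives
$$U(\pi^t)\ge G-2\beta\|v_{\pi^t}\|_{V_t^{-1}}\ge G-2w_{t_0}\ge0.$$
So the learner is safe. Since $\Sigma_\pi\succeq v_\pi v_\pi^\top$ and $\|v_\pi\|\le2$, the elliptical potential lemma [20, Lemma 19.4] gives $\sum_t\|v_{\pi^t}\|^2_{V_t^{-1}}\le8d\log(1+4T/d)$. By Cauchy–Schwarz, the second phase has regret $\tilde O(d\sqrt T)$. ∎

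**Proof of Theorem 1(b).** Fix $\pi_0$ in the relative interior of $\Pi_0$. The map $\pi\mapsto\Sigma_\pi$ is affine, so $\ker\Sigma_{\pi_0}\subseteq\ker\Sigma_\pi$ for all $\pi\in\Pi_0$. Confine the learner to $\Pi_0$.

If $C_E=\infty$, some unit $\theta\in\ker\Sigma_{\pi_0}$ has $G>0$. The confined transcript has the same law under $\theta$ as under $0$. By Lemma 2, the regret is at least $0.9\,GT$.

Now let $0<C_E<\infty$. Put $\bar\pi=\mathbb E_0[\frac1T\sum_t\pi^t]\in\Pi_0$ and $\Sigma'=\Sigma_{(\bar\pi+\pi_0)/2}$. The matrices $\Sigma'$ and $\Sigma_{\pi_0}$ have the same range, which contains every $v_\pi$. By Definition 2, some $\theta$ in this range satisfies $\theta^\top\Sigma'\theta=1/T$ and $G\ge\sqrt{C_E/T}$.

Since $\Sigma'\succeq\Sigma_{\pi_0}/2$, we have $\|\theta\|\le1$ once $T$ exceeds a threshold independent of the learner. Lemma 1 gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le1/4$. Hence $\mathbb P_\theta(\mathcal E)\ge1/2$, and the regret on $\mathcal E$ is $GT$. ∎

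**Proof of Theorem 1(c).** Let $k=d-1$, $\alpha=4k/C\le1/4$ and $\varepsilon=k/(40\sqrt{\alpha T})$.

**Step 1: The instance.** There is one prompt, and $\Pi$ contains all policies. A default response has feature $0$. Each $u\in\{\pm1\}^k$ is a response with feature $(1,u/\sqrt k)/\sqrt2$. The teacher gives the default with probability $1-\alpha$, and a uniform $u$ otherwise. Then $\Sigma_{\pi_E}\succeq\alpha I/(2k)$ and $\|v_\pi\|\le1+\alpha$, so $C_E\le C$.

Draw $\omega\in\{\pm1\}^k$ uniformly and set
$$r^*(u)=\varepsilon\big(2\langle u,\omega\rangle/k-1\big).$$
This reward is linear, with $\|\theta\|^2=10\varepsilon^2\le1$.

**Step 2: More exploration requires knowing $\omega$.** Let $q_t$ be the mass that $\pi^t$ puts outside the default. Let $F$ be the event that $q_t>2\alpha$ in some round. On $F$, let $\bar u$ be the mean non-default response of the first such policy. Off $F$, let $\bar u=0$.

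That policy has surplus $\varepsilon[\alpha+q_t(2\langle\bar u,\omega\rangle/k-1)]$, which is nonnegative only if $\langle\bar u,\omega\rangle/k>1/4$. Safety therefore gives
$$\mathbb E\langle\bar u,\omega\rangle/k\ge\tfrac14(\mathbb P(F)-\delta)-\delta.$$

**Step 3: The learner does not know $\omega$.** Confine the learner to $q_t\le2\alpha$. Flipping one coordinate of $\omega$ changes each non-default reward by $4\varepsilon/k$. By Lemma 1, the two transcripts have divergence at most $12\alpha T\varepsilon^2/k^2$, and hence total variation at most $1/16$.

It follows that $\mathbb E\,\bar u_j\omega_j\le1/16$ for every $j$. So $\mathbb P(F)\le1/4+5\delta\le1/2$. Off $F$, every round has regret at least $(1-2\alpha)\varepsilon\ge\varepsilon/2$. The expected regret is at least $\varepsilon T/4=\sqrt{kCT}/320$. ∎

## C Proofs for Tabular Rewards

### C.1 Lower Bound in Theorem 2

**Step 1: The term $D_E$.** Fix a block $(m,k,p)$. Put $\rho=\min\{1,\sqrt{k/m}\}$ and $\varepsilon^2=\rho S/(4pT)\le1$.

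Independently for each of the $m$ prompts, draw a response $a_x$ uniformly from its $k$ rare responses, and draw a uniform sign $\omega_x$. Set $r(x,a_x)=\varepsilon\omega_x$. All other rewards are zero.

Confine the learner to $\{\pi_E\}$, so that the observations are i.i.d. The likelihood ratio of one observation against the zero reward is $1+y\psi_r$, where
$$\psi_r(x,a,b)=\tanh(\varepsilon/2)\,\omega_x\big(\mathbf 1\{a=a_x\}-\mathbf 1\{b=a_x\}\big)$$
on the chosen prompts, and $\psi_r=0$ elsewhere. For an independent copy $r'$,
$$\mathbb E_0[\psi_r\psi_{r'}]=\frac{2\tanh^2(\varepsilon/2)}S\sum_x\omega_x\omega_x'\Gamma_x,\qquad \Gamma_x=\pi_E(a_x|x)\big(\mathbf 1\{a_x=a_x'\}-\pi_E(a_x'|x)\big).$$
We have $|\Gamma_x|\le p$. Since $\mathbb E\,\pi_E(a_x|x)\le1/k$, we also have $\mathbb E\Gamma_x^2\le2p^2/k$.

Put $\lambda=2T\tanh^2(\varepsilon/2)/S\le\rho/(8p)$. Using $\cosh z\le1+z^2$ for $|z|\le1$, the $\chi^2$-divergence of the mixture from $\mathbb P_0$ satisfies
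$$1+\chi^2=\mathbb E\big(1+\mathbb E_0[\psi_r\psi_{r'}]\big)^T\le\prod_x\mathbb E\cosh(\lambda\Gamma_x)\le\exp\Big(\frac{m\rho^2}{32k}\Big)\le e^{1/32}.$$
The total variation is thus below $0.1$. By Lemma 2, $\mathcal E$ has probability at least $0.8$ under the mixture.

With probability at least $1/2$, at least half the signs are positive, and then $G\ge m\varepsilon/(4S)$. The expected regret is therefore at least
$$0.3\cdot\frac{Tm\varepsilon}{4S}=\frac{0.3}8\sqrt{\frac{Tm^2\rho}{Sp}}.$$
Take the supremum over blocks.

**Step 2: The term $SA$.** This is the usual bandit argument [20]. On each prompt, give reward $\varepsilon=\sqrt{SA/(2T)}$ to one uniformly random response and zero to the others.

Fix $x$ and the rewards on the other prompts. Let $P_a$ be the law when $a$ is the rewarded response at $x$, and $P$ the law when none is. Each comparison involves at most two responses, so Lemma 1 gives $\sum_a\mathrm{KL}(P\|P_a)\le\varepsilon^2T/(4S)$. Hence
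$$\frac1A\sum_a\mathbb E_{P_a}\Big[\frac1T\sum_t\pi^t(a|x)\Big]\le\frac1A+\sqrt{\frac{\varepsilon^2T}{8SA}}\le\frac34.$$
The expected regret is at least $\varepsilon T/4$. ∎

### C.2 Upper Bound in Theorem 2

For a response $a$ to prompt $x$, and $b\sim\pi_E(\cdot|x)$, write $\Delta=r^*(x,a)-r^*(x,b)$. Define the mean label, advantage and shortfall by
$$\mu(x,a)=\mathbb E_b\tanh(\Delta/2),\qquad \mathrm{adv}(x,a)=\mathbb E_b\Delta,\qquad \mathrm{sh}(x,a)=\mathbb E_b(-\Delta)_+.$$
By antisymmetry, $\sum_a\pi_E(a|x)\mu(x,a)=0$. Shortfall is nonincreasing and $1$-Lipschitz in the reward of $a$.

On $[-2,2]$, the slope of $\tanh(z/2)$ lies in $[1/5,1/2]$. So for two responses to one prompt,
$$\text{a reward gap }z\ge0\text{ gives a gap in }\mu\text{ between }z/5\text{ and }z/2.\tag{2}$$
Also $z/3\le\tanh(z/2)\le z/2$ on $[0,2]$. Splitting $\Delta$ into its positive and negative parts gives
$$\mathrm{adv}\ge-\mathrm{sh},\qquad \mathrm{adv}\ge2\mu-\mathrm{sh},\qquad \mu\ge\mathrm{adv}/3-\mathrm{sh}/2.\tag{3}$$

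Let $\ell=\lceil c_0\log(SAT/\delta)\rceil$, with $c_0$ a large constant. Suppose a policy with $\pi(a|x)\ge q$ is deployed for $n$ rounds. Let $\hat\mu(x,a)$ be the average label at $(x,a)$, or zero if there is none. Then, except with probability $e^{-\Omega(\ell)}$,
$$|\hat\mu(x,a)-\mu(x,a)|\le\sqrt{S\ell/(nq)}.\tag{4}$$
This is trivial if $nq/S\le\ell/4$. Otherwise it follows from Chernoff's bound for the count and Hoeffding's bound for the labels.

We use $O(SAT)$ concentration events, each failing with conditional probability $e^{-\Omega(\ell)}$. For large $c_0$, all of them hold with probability at least $1-\delta/T$. The lemmas below are stated on this event. Every procedure stops when the horizon is reached.

A pair $(\bar\pi,s)$ is a *fund at tolerance $\xi$* if $U(\bar\pi)+\xi\ge s>0$. When a list of responses is given for prompt $x$, let $H_x$ be the largest advantage in the list.

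**Lemma 4 (Funded Elimination).** *Let $\varepsilon\in(0,2]$ and let $X$ be a set of prompts. Suppose that each $x\in X$ has a list of at most $K$ responses, one of which has shortfall at most $\varepsilon/32$. Given a fund $(\bar\pi,s)$, there is a procedure that keeps $U\ge-\xi$ and lasts*
$$O\Big(\frac{SK\ell}{\varepsilon^2}+\frac{|X|K\ell}{s\varepsilon}\Big)$$
*rounds. It marks a set of prompts that includes every $x$ with $H_x\ge\varepsilon$. For each marked prompt, it returns a response of advantage at least $\varepsilon/3$.*

*Proof.* Put $\varepsilon_0=\varepsilon/32$. Use levels $\eta=2^j\varepsilon_0$, decreasing from the smallest such value that is at least $2$ down to $2\varepsilon_0$. We maintain this invariant at the start of level $\eta$: the best listed response survives, and every survivor has reward within $\eta$ of it.

Survivors then have shortfall at most $2\eta$. Let $\pi'$ be uniform on the survivors for $x\in X$, and equal to the teacher elsewhere. By (3), $U(\pi')\ge-2\eta|X|/S$. Deploy
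$$(1-\lambda)\bar\pi+\lambda\pi',\qquad\lambda=\frac{s}{s+2\eta|X|/S}.$$
This mixture has surplus at least $-\xi$.

Run it for $\lceil1600SK\ell/(\lambda\eta^2)\rceil$ rounds. By (4), each survivor's estimate has error at most $\eta/40$. Keep those whose estimate is within $\eta/20$ of the largest. The best response is kept, and by (2) the others are within $\eta/2$ of it. This proves the invariant. Summing over levels gives the stated length.

Finally, choose a survivor for each $x$ and put $z_x=2\hat\mu-3\varepsilon_0$. The survivor has shortfall at most $2\varepsilon_0$, advantage at least $H_x-\varepsilon_0$, and estimation error at most $\varepsilon_0/20$. By (3),
$$\tfrac23H_x-6\varepsilon_0\le z_x\le\mathrm{adv}.$$
Mark $x$ if $z_x\ge\varepsilon/3$. ∎

**Lemma 5 (Reinvestment).** *Let $|X|=m$ and $1/(2\ell^2T)\le h\le2$. Suppose that each $x\in X$ has a list of at most $K$ responses, one of which has shortfall at most $h/64$. Given a fund $(\bar\pi,s)$, there is a procedure that keeps $U\ge-\xi$ and lasts*
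$$\tilde O\Big(\frac{SK}{h^2}+\frac K{hs}\Big)$$
*rounds. It either fails or returns a policy with surplus at least $s^*=mh/(12\ell S)$. It does not fail if $\sum_{x\in X}(H_x)_+\ge mh$.*

*Proof.* Use the scales $\varepsilon=h/2,h,2h,\dots$ that are at most $2$. There are at most $\ell$ of them. In one *step*, for each scale, apply Lemma 4 to a uniformly random subset of $X$ of size
$$m_\varepsilon=\min\big\{m,\ \lceil48\ell(\ell\varepsilon+Ss)/h\rceil\big\}.$$
If $n$ prompts are marked, use the returned responses on them and the teacher elsewhere. This policy has certified surplus $n\varepsilon/(3S)$.

Take the largest certificate over the scales. If it is at least $s^*$, return its policy. Otherwise, if it is at least $2s$, make it and its policy the new fund and repeat. In the remaining case, fail. Every round has $U\ge-\xi$, whether or not the procedure fails.

By Lemma 4, one scale takes $O(SK\ell^2/h^2+K\ell^3/(hs))$ rounds. If $s\ge1/(2T)$, there are $O(\ell)$ steps. For smaller $s$, the stated length exceeds $T$ anyway.

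Now suppose that $\sum_x(H_x)_+\ge mh$, and let $n_\varepsilon=|\{x\in X:H_x\ge\varepsilon\}|$. Prompts with $H_x<h/2$ contribute at most $mh/2$ to the sum. So some scale satisfies $\varepsilon n_\varepsilon\ge mh/(4\ell)$.

If $m_\varepsilon=m$ at this scale, the certificate is at least $s^*$. Otherwise the subset contains, in expectation, at least $12(\ell+Ss/\varepsilon)$ prompts with $H_x\ge\varepsilon$. By Chernoff's bound for sampling without replacement, it contains at least half that many. The certificate is then at least $2s$. So no step fails. ∎

For Theorem 2 we may assume $D_E\le T$, since otherwise deploying the teacher proves the bound. The block $(1,1,p_{\min})$ then gives $p_{\min}\ge1/(ST)$.

**Lemma 6 (One Guess).** *For $g\in[1/T,1]$, there is a procedure that keeps $U\ge0$ and lasts $\tilde O((SA+D_E)/g^2)$ rounds. It either fails or returns a policy with surplus at least $g/(24\ell^3)$. It does not fail if $G\ge g$.*

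*Proof.* Let $c_1$ be a large absolute constant, and put
$$\gamma=\frac g{c_1\ell^2},\qquad N=\Big\lceil\frac{\ell(SA+D_E)}{\gamma^2}\Big\rceil.$$
Let $a_x^*$ be a best response to $x$ and $G_x$ its advantage. Then $G=\frac1S\sum_xG_x$, and (3) gives $\mu(x,a_x^*)\ge G_x/3$.

**Step 1: Look for a visible improvement.** Deploy the teacher for $N$ rounds. By (4), the estimation errors are at most
$$\kappa_{x,a}=\sqrt{\frac{S\ell}{N\pi_E(a|x)}},\qquad\text{and}\qquad\sum_a\pi_E(a|x)\kappa_{x,a}\le\gamma.$$
Let $b_x$ maximize $\hat\mu(x,a)-\kappa_{x,a}$, and let $L_x$ be the maximum. Then
$$\mu(x,b_x)\ge L_x\ge\mu(x,a)-2\kappa_{x,a}\quad\text{for all }a.$$
By (2), $\mathrm{sh}(x,b_x)\le10\gamma$.

Suppose that $L_x\ge6\gamma$ for some $x$. By (3), changing the teacher to $b_x$ on this prompt gives surplus at least $2\gamma/S$. Apply Lemma 5 with this fund, all prompts, all responses and $h=g$. That proves the lemma in this case.

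Otherwise, since $\mu$ has mean zero under the teacher, every prompt satisfies
$$\mu(x,a)\le6\gamma+2\kappa_{x,a}\ \text{ for all }a,\qquad\sum_a\pi_E(a|x)|\mu(x,a)|\le16\gamma.\tag{5}$$

**Step 2: Group the rare responses.** For integer powers of two $p<1/A$ and $k\ge1$, define
$$I_x=\{a:p/2<\pi_E(a|x)\le p\},\qquad X=\{x:k\le|I_x|<2k\}.$$
At most $\ell^2$ of these groups have $X\neq\emptyset$. For each of them, put
$$m=|X|,\qquad h=\frac{gS}{2\ell^2m},\qquad\rho=\min\{1,\sqrt{k/m}\},\qquad\kappa=\frac{3h}{c_1\sqrt\rho}.$$
The triple $(m,k,p)$ is a block, and $\gamma=2mh/(c_1S)$. Therefore
$$N\ge\frac{c_1^2S\ell\rho}{4ph^2},\qquad\gamma\le\frac{2h}{c_1}\le\kappa,\qquad\kappa_{x,a}\le\kappa\ \text{ whenever }\pi_E(a|x)>p/2.\tag{6}$$

Let $X^*=\{x\in X:a_x^*\in I_x\}$. Call the group *rich* if $\sum_{x\in X^*}G_x\ge mh$.

By (5), a prompt with $\pi_E(a_x^*|x)\ge1/(2A)$ has $G_x\le27\gamma\le g/2$. Every other prompt belongs to $X^*$ for some group. So if $G\ge g$, some group is rich.

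A rich group has some $x\in X^*$ with $G_x\ge h$, so $h\le2$. It also has $k<m$, because otherwise (5) and (6) would give $G_x\le24\kappa=72h/c_1<h$.

Discard the groups with $h>2$ or $k\ge m$. Run Steps 3–5 on each remaining group until one succeeds. From now on $\rho=\sqrt{k/m}$.

**Step 3: Detect variation.** For $x\in X$, let
$$W_x=\{a:\pi_E(a|x)>p/2,\ \hat\mu(x,a)\ge-65\kappa\},$$
and let $W_x=\emptyset$ for other prompts. On $W_x$ we have $-66\kappa\le\mu\le8\kappa$. By (2), rewards in $W_x$ differ by at most $370\kappa$.

Deploy the teacher. For a fresh observation $(x,a,b,y)$, define
$$\iota=\mathbf 1\{a,b\in W_x\},\qquad Z=\iota\,y\,(e_{x,a}-e_{x,b}),\qquad Q=\mathbb E[\iota\Delta^2].$$
Thus $Z$ adds one to the winner and subtracts one from the loser. For $a\in W_x$, put
$$f(x,a)=\sum_{b\in W_x}\pi_E(b|x)\tanh\frac{r^*(x,a)-r^*(x,b)}2,$$
and put $f=0$ elsewhere. Then $\mathbb EZ_{x,a}=2\pi_E(a|x)f(x,a)/S$.

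Let $Y$ be the vector with coordinates $Z_{x,a}\sqrt{S/\pi_E(a|x)}$, for $x\in X$ and $a\in I_x$. It has at most $2mk$ coordinates. Every function $F$ satisfies $\mathbb E(F(x,a)-F(x,b))^2\le2\mathbb EF(x,a)^2$, so $\mathbb EYY^\top\preceq2I$. By Cauchy–Schwarz,
$$M:=\|\mathbb EY\|^2=\frac4S\sum_{x\in X}\sum_{a\in I_x}\pi_E(a|x)f(x,a)^2\le Q.$$

We claim that a rich group has $M\ge M_0:=pmh^2/(200S)$. Take $x\in X^*$. Then $a_x^*\in W_x$, because $\mu(x,a^*_x)\ge0$.

Consider the responses with teacher probability at least $1/(2A)$ and $|\mu|\le64\gamma$. They lie in $W_x$. By (5) and Markov's inequality, their total mass is at least $1/4$. By (2), each has reward at least $2(G_x/3-64\gamma)$ below that of $a_x^*$. All terms of $f(x,a_x^*)$ are nonnegative, so
$$f(x,a_x^*)\ge G_x/18-11\gamma.$$
For a rich group, summing gives $\sum_{x\in X^*}f(x,a_x^*)\ge mh/20$. Cauchy–Schwarz proves the claim.

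By (6), every remaining group satisfies
$$NM_0\ge c_1^2\,\ell\sqrt{mk}/800.\tag{7}$$
Take the inner product of two independent $N$-sample averages of $Y$. It has mean $M$ and variance at most $4M/N+8mk/N^2$. By (7) and Chebyshev's inequality, its error is at most $\max\{M,M_0\}/4$ with probability at least $3/4$. The median of $\ell$ repetitions has this accuracy except with probability $e^{-\Omega(\ell)}$.

Continue only if the median is at least $M_0/2$. Every rich group passes. Every group that passes has $Q\ge M\ge M_0/4$.

**Step 4: Tilt towards the winners.** Let $\bar Z$ be the average of $N$ fresh copies of $Z$. Define
$$\bar\pi(a|x)=\pi_E(a|x)+\frac{S\rho}h\,\bar Z_{x,a}.$$
We first check that this is a policy. The entries of $\bar Z$ sum to zero on each prompt and vanish outside $W_x$. For $a\in W_x$, we have $|Z_{x,a}|\le1$, $\mathbb EZ_{x,a}^2\le2\pi_E(a|x)/S$ and $|f(x,a)|\le185\kappa$. Bernstein's inequality and (6) give
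$$\frac{S|\bar Z_{x,a}|}{\pi_E(a|x)}\le O(\kappa+\kappa^2)\le\frac h\rho,$$
where the last step uses $h\le2$ and large $c_1$. So $\bar\pi\ge0$. (Outside the concentration event, the group fails if this is violated.)

The surplus is exactly
$$U(\bar\pi)=\frac\rho h\cdot\frac1N\sum_{i=1}^N\iota_iy_i\Delta_i.$$
Each summand has mean $\mathbb E[\iota\Delta\tanh(\Delta/2)]\ge Q/3$, second moment $Q$ and magnitude at most $2$. By (7), $NQ\ge\ell$. Bernstein's inequality shows that the average is at least $Q/6$. Hence
$$U(\bar\pi)\ge s:=\frac{\rho M_0}{24h},$$
and the learner knows $s$.

**Step 5: Reinvest.** Apply Lemma 5 to $X$ and $h$, with the fund $(\bar\pi,s)$ and the lists $I_x\cup\{b_x\}$. The lists have at most $K=2k$ responses, and $\mathrm{sh}(x,b_x)\le10\gamma\le h/64$. The call lasts $\tilde O(N)$ rounds, because
$$\frac{SK}{h^2}\le N,\qquad\frac K{hs}=\frac{48\sqrt{mk}}{M_0}\le N.$$
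Any returned policy has surplus at least $mh/(12\ell S)=g/(24\ell^3)$. The call succeeds if the group is rich. Richness was used only to guarantee success, so every round is safe in all cases. ∎

**Proof of the upper bound.** Apply Lemma 6 with $g=1,1/2,\dots$ while $g\ge1/T$, stopping at the first success. If all guesses fail, then $G<2/T$, and we deploy the teacher. Every guess that is tried satisfies $g\ge G/2$.

After a success, we hold a fund with $s=g/(24\ell^3)\le G$. Run the elimination levels of Lemma 4 on all prompts and all responses, with $\eta=2,1,1/2,\dots$ until the horizon. Once $\eta\le s$, use $\lambda=1$. This is safe because then $U(\pi')\ge G-\eta\ge0$.

The guesses and the levels with $\eta>s$ together last $\tilde O((SA+D_E)/G^2)$ rounds. By safety, each of these rounds has regret at most $G$. Their total regret is at most
$$\min\big\{GT,\ \tilde O((SA+D_E)/G)\big\}\le\tilde O\big(\sqrt{(SA+D_E)T}\big).$$
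The remaining levels contribute at most $\sum_\eta\eta\min\{T,O(SA\ell/\eta^2)\}=O(\sqrt{SA\ell T})$. Failure of the concentration events adds at most $2\delta$ in expectation. ∎

### C.3 Proof of Proposition 2

Give reward $\varepsilon=\sqrt{\zeta C/(2T)}$ to the specified response on each prompt, and zero to the others. Then $G\ge\varepsilon/2$.

While the teacher is deployed, each round multiplies the likelihood ratio of $r^*$ to $0$ by a factor with mean
$$1+\mathbb E\tanh^2(\Delta/2)\le e^{\zeta/(4T)}.$$
By Ville's inequality, the ratio stays below $e^\zeta$ during this period with probability at least $1-e^{-3/4}$.

On this event and the coverage event, the zero reward is an interior point of $\mathcal R_t$. Every policy other than the teacher then has a positive objective in (1). By induction, the teacher is deployed in all $T$ rounds with probability at least $0.47$. The expected regret is at least $0.47\,\varepsilon T/2$. ∎

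## D Proofs for a Positive Tolerance

**Upper bound in Theorem 3.** For each guess $g$, replace Lemma 6 by Lemma 5 with all prompts, all responses and $h=g$. Use the tolerance $\xi_g=\min\{\xi,g\}$, at which $(\pi_E,\xi_g)$ is a fund.

The call lasts $\tilde O(SA/g^2+A/(g\xi))$ rounds and succeeds if $G\ge g$. Each round has regret at most $G+\xi_g\le3g$. So one guess costs at most
$$\min\big\{3gT,\ \tilde O(SA/g+A/\xi)\big\}\le\tilde O\big(\sqrt{SAT}+A/\xi\big).$$
There are $O(\ell)$ guesses. The final elimination costs $\tilde O(\sqrt{SAT})$, as in Appendix C.2. ∎

**Lower bound in Theorem 3.** Step 2 of Appendix C.1 applies to every learner and teacher, and gives the term $\sqrt{SAT}$. For the other term we adapt the argument of [7].

Let $\varepsilon=\min\{1,(A-1)/(2T\xi)\}$. If $\xi>\varepsilon/2$, then $A/\xi=O(\sqrt{AT})$ and we are done. Assume $\xi\le\varepsilon/2$.

Relabel the responses so that the teacher always gives response $1$. Give it reward $0$, and give all others reward $-\varepsilon$. By safety, with probability at least $1-\delta$ every deployed policy puts average mass at most $\xi/\varepsilon$ on the other responses.

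Confine the learner to such policies. Some response $a\ne1$ is then used at most $T\xi/(\varepsilon(A-1))$ times in expectation. Raise its reward to $\varepsilon$ on all prompts. By Lemma 1, the divergence between the two transcripts is at most $1/4$.

Under the new reward, the learner therefore obeys the same restriction with probability at least $1/2$. On that event, every round has regret at least $\varepsilon-\xi\ge\varepsilon/2$. The expected regret is at least $\varepsilon T/4=\Omega(\min\{T,A/\xi\})$. ∎
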